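\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\QED}{\hfill$\square$}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\kw}[1]{\ \mathtt{#1}\ }
\newcommand{\kind}{\mathrm{kind}}
\newcommand{\Grow}{\mathit{Grow}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\Sim}{\mathit{Sim}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Termination over Ledger Theories with $p$ Kinds of Documents Is $\FF_{\omega^{\omega^p}}$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mantsivoda and Ponomaryov showed that termination of transactions over semantic document models is undecidable, and ensured termination by forbidding recursion. We keep recursion and restrict the data. In a \emph{ledger theory}, every document has one of finitely many kinds and is never changed. A transaction knows the identifiers of the documents it creates, but can compare identifiers only by age. We prove that termination from a given state is decidable for ledger theories. It is $\FF_{\omega^{\omega^p}}$-complete for every fixed number $p\geqslant 1$ of kinds, and $\FF_{\omega^{\omega^\omega}}$-complete when $p$ is part of the input. Termination from all states is undecidable already for $p=1$. The same completeness results hold for termination of pushdown lossy channel systems with emptiness tests over a $p$-letter message alphabet.
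\end{abstract}

\section{Introduction}

Semantic document models \cite{MP19,MP20} describe a business process by a collection of documents and by transactions, which create documents, change their fields, and call other transactions on the documents selected by a filter. Mantsivoda and Ponomaryov \cite{MP20} proved that termination of such transactions is undecidable. They also showed that transactions always terminate if their dependency graph is acyclic, although the result can be of non-elementary size.

Their undecidability proof treats documents as the cells of a tape. It overwrites fields, and it moves between cells by arithmetic on identifiers. An accounting ledger is used differently. An entry is never overwritten, a correction is a new entry, and the identifier of an entry serves to refer to it and to tell which entries came earlier. This raises the following question. \emph{If documents are only appended and identifiers are only compared by age, is termination decidable in the presence of arbitrary recursion, and at what cost?}

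Decidable classes of recursive triggers are known in active databases, where they are obtained by limiting rule bodies or the arity of updated relations \cite{BDR}. Our methods come from the theory of well-structured systems \cite{FS}. The closest work is that of Leroux, Praveen, and Sutre \cite{LPS}. They decide termination of well-structured pushdown systems by searching for a configuration that dominates an enclosing one. For vectors of numbers they bound this search by a hyper-Ackermannian function, and they exhibit finite reachability sets of that size. We use the same kind of search, but need a bound for Higman's ordering of words \cite{Higman}, together with a matching hardness proof.

Without recursion, Higman's ordering leads to the class $\FF_{\omega^\omega}$, as for lossy channel systems \cite{CS}, and to the levels around $\omega^{p-1}$ for a fixed alphabet of $p$ letters \cite{SS}. Complete problems above $\FF_{\omega^\omega}$ are known for richer data, such as data nets \cite{HSS} and nested counters \cite{BS}. We are not aware of earlier natural complete problems for the classes $\FF_{\omega^{\omega^p}}$ with $2\leqslant p<\omega$.

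We formalize the question by \emph{ledger theories} and answer it exactly. Termination from a given state is $\FF_{\omega^{\omega^p}}$-complete for $p$ kinds of documents and $\FF_{\omega^{\omega^\omega}}$-complete in general (Theorem~\ref{Thm:Main}). These classes form a strict hierarchy \cite{Schmitz}, so each additional kind makes the problem provably harder. Decidability holds even though the infinite runs of ledger theories can simulate counter machines step by step. It is lost if one asks about all states, adds the successor of identifiers, or allows a document to be changed (Theorem~\ref{Thm:Limits}). Finally, we transfer the classification to lossy channel systems with a stack and emptiness tests (Theorem~\ref{Thm:PLCS}).

\section{Preliminaries}

\subsection{Basics of Document Models}

In \cite{MP20}, a document has a form, some fields, and an identifier (ID). IDs are issued consecutively. A state consists of a model, which stores the documents, and a queue of instructions. Executing a transaction replaces it by a list of instructions, called a queue extension. The resulting sequence of states is the \emph{chase sequence}. We retain three features of this semantics:
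\begin{itemize}
\item all filters of an extension are evaluated before any of its instructions runs;
\item the documents selected by a filter are visited starting from the most recently written one;
\item an extension is executed before the rest of the queue, so the queue behaves as a call stack.
\end{itemize}

\subsection{Conventions on Fast-Growing Complexity}

We follow \cite{Schmitz}. Ordinals are below $\eps_0$ and are written in Cantor normal form. Limit ordinals $\lambda$ have the fundamental sequences
$$(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1),\qquad (\gamma+\omega^{\lambda})(x)=\gamma+\omega^{\lambda(x)}.$$
The fast-growing functions are
$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x),$$
where the superscript denotes iteration. Each $F_\alpha$ is strictly increasing and satisfies $F_\alpha(x)>x$. In particular, $F_2(x)=2^{x+1}(x+1)-1$.

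Let $N(\alpha)$ be the largest coefficient in the normal form of $\alpha$, including those occurring hereditarily in exponents. The following fact is standard.

\begin{lemma}[Comparison of Levels]\label{Lem:Compare}
If $\beta<\alpha$ and $N(\beta)\leqslant x$, then $F_{\beta}(x)\leqslant F_{\beta+1}(x)\leqslant F_\alpha(x)$.
\end{lemma}
\begin{proof}
We first show by induction that $\beta<\lambda$ and $N(\beta)\leqslant x$ imply $\beta<\lambda(x)$, for a limit $\lambda=\gamma+\omega^e$. This is clear if $\beta\leqslant\gamma$. Otherwise $\beta=\gamma+\beta'$ with $0<\beta'<\omega^e$. If $e=e'+1$, then $\beta'<\omega^{e'}\cdot(x+1)$. If $e$ is a limit, then the leading exponent of $\beta'$ is below $e(x)$ by induction.

The first inequality of the lemma is immediate. For the second, use induction on $\alpha>\beta+1$. Pass from $\alpha'+1$ to $\alpha'$, and from a limit $\alpha$ to $\alpha(x)$. \QED
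\end{proof}

For $\alpha\geqslant3$, let $\mathcal F_{<\alpha}$ be the class of functions computable in time $F_\beta^c(n)$ for some $\beta<\alpha$ and constant $c$. The class $\FF_\alpha$ consists of the problems decidable in time $F_\alpha(g(n))$ for some $g\in\mathcal F_{<\alpha}$. Hardness refers to many-one reductions in $\mathcal F_{<\alpha}$.

Elementary overheads do not matter: if $f$ is elementary and $g\in\mathcal F_{<\alpha}$, then $f\circ F_\alpha\circ g\leqslant F_\alpha\circ g'$ for some $g'\in\mathcal F_{<\alpha}$ \cite[Lemma 4.6]{Schmitz}. Two-counter machines simulate Turing machines with elementary overhead, so the following promise problem is $\FF_\alpha$-hard (cf.\ \cite[Sect.~2.3.2]{Schmitz}).

\begin{quote}
$(H_\alpha)$ Given are a deterministic two-counter machine $M$ and $n\geqslant1$ in unary. Started with zero counters, $M$ either halts within $F_\alpha(n)$ steps or does not halt. Decide whether it halts.
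\end{quote}

\section{Ledger Theories}

\subsection{Rules of a Ledger Theory}

\begin{definition}[Ledger Theory]\label{Def:Ledger}
A ledger theory consists of a set $\Sigma=\{0,\ldots,p-1\}$ of kinds, where $p\geqslant1$, and finitely many transactions. Each transaction $t$ has one rule
$$t(\bar x)\ \equiv\kw{new}y_1{:}a_1,\ldots,y_c{:}a_c;\ \ L_1;\ \ldots;\ L_m,$$
where $\bar x$ is a non-empty tuple of variables, $c,m\geqslant0$, $a_i\in\Sigma$, and each $L_j$ is a loop
$$\kw{for}z\kw{with}\varphi_j(\bar x,z)\kw{do}t_j(z,\bar u_j).$$
Here $t_j$ is a transaction and $\bar u_j$ is a tuple of variables from $\bar x,\bar y$. The filter $\varphi_j$ is a Boolean combination of atoms $u<v$, $u=v$, and $\kind(u)=a$.
\end{definition}

A \emph{ledger} is a word $w\in\Sigma^+$. Its positions $1,\ldots,|w|$ are the IDs of documents, and its letters are their kinds. A \emph{state} $\st{w,Q}$ consists of a ledger and a list $Q$ of calls $t(\bar\imath)$, whose arguments are IDs of $w$. We write $Q$ in the order of execution.

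A chase step removes the first call $t(\bar\imath)$, appends $a_1\ldots a_c$ to $w$, and binds $y_1,\ldots,y_c$ to $|w|+1,\ldots,|w|+c$. It then puts the following calls in front of the queue: for $j=1,\ldots,m$, and within each $j$ for $z=|w|,\ldots,1$, the call $t_j(z,\bar u_j)$, provided that $\varphi_j(\bar\imath,z)$ holds in $w$. The chase \emph{terminates} if the queue becomes empty. The \emph{termination problem} asks this for a given theory and state. A call \emph{diverges} on $w$ if the chase from $w$ and this single call does not terminate.

For example, the following two rules are cyclic:
\begin{align*}
\mathit{Audit}(x)&\equiv\kw{new}y{:}\mathit{report};\kw{for}z\kw{with}z<x\wedge\kind(z)=\mathit{bill}\kw{do}\mathit{Audit}(z),\\
\mathit{Renew}(x)&\equiv\kw{new}y{:}\mathit{bill};\kw{for}z\kw{with}x<z\wedge\kind(z)=\mathit{bill}\kw{do}\mathit{Renew}(z).
\end{align*}
The first always terminates. The second diverges exactly when there is a bill younger than $x$.

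In the notation of \cite{MP20}, a ledger theory has one form and one field, with values in $\Sigma$. The first argument of a call is $\mathit{docID}$, and the others make up $\mathit{params}$. The variable $y_j$ is the $j$-th successor of $\mathit{GetLastDocID}(\mathit{model})$. The $\mathtt{new}$ part consists of CreateDoc-instructions, each followed by auxiliary calls that fill in the field. Every loop is a $\mathtt{Rec}$-term over a filter.

We take two liberties with the syntax of \cite{MP20}. We apply $<$ to IDs, as the definition of $\mathit{GetLastDocID}$ there presupposes. We also let a transaction pass on its $\mathit{docID}$ as a parameter, which is stated there only for field triggers. Several forms, or several finite-valued fields filled in at creation, amount to a larger set of kinds. Our results on ledger theories refer to Definition~\ref{Def:Ledger}.

\subsection{Statements and Interval Terms}\label{Sect:Intervals}

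For lower bounds we write programs, that is, finite sets of definitions $P(\bar x):=S$. A statement $S$ is $\mathtt{skip}$, a call $P(\bar u)$, or one of
$$S;S'\qquad \mathtt{new}\ y{:}a\kw{in}S\qquad \mathtt{if}\ \varphi\kw{then}S\qquad \mathtt{for}\ z\kw{with}\varphi\kw{do}S.$$
A program translates into a ledger theory of polynomial size with the same kinds. Each statement becomes a transaction whose arguments include the variables in scope. A loop with the filter $z=x_1$ makes exactly one call. Thus $S;S'$ is a rule with two such loops, and $\mathtt{if}$ is a loop with the filter $z=x_1\wedge\varphi$.

After this translation, a filter is evaluated when its statement is reached. Every loop has a finite range. Hence a call of $P$ diverges only if its body reaches a diverging call of some $P'$.

An \emph{interval} is a pair $U=(l,r)$ of IDs. Its \emph{content} is the word formed by the documents $z$ with $l<z<r$, and $|U|$ is the length of this word. The content never changes. An \emph{interval term} $E$ is a concatenation of letters, contents of intervals, and powers $a^{|U|}$.

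There is a statement $\mathtt{write}\ E^R$ that appends exactly the reverse of the value of $E$. It treats the factors of $E$ from right to left. For a letter, it creates one document. For the content of $U$, it loops over $U$ and creates a document of the kind just visited, chosen by $p$ conditionals. For $a^{|U|}$, it loops over $U$ and creates a document of kind $a$ each time.

We define $\mathtt{let}\ V=E\kw{in}S$ as
$$\mathtt{new}\ l{:}0\kw{in}\bigl(\mathtt{write}\ E^R;\kw{new}r{:}0\kw{in}(\mathtt{write}\ (l,r)^R;\kw{new}r'{:}0\kw{in}S)\bigr),$$
where $V$ stands for $(r,r')$ in $S$. This executes $S$ once, and the content of $V$ is the value of $E$. Finally, for $U=(l,r)$, we define $\mathtt{take}\ U\kw{in}S$ as
$$\mathtt{for}\ z\kw{with}l<z<r\kw{do}\mathtt{let}\ U=(l,z)\,(z,r)\kw{in}S.$$
This loop has $|U|$ iterations, and in each of them $U$ is shorter by one letter.

\section{Termination of Transactions}

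\subsection{Decidability and the Upper Bound}

An \emph{embedding} of a word $w$ into $w'$ is a strictly increasing map of positions that preserves letters. We write $w\sqsubseteq w'$ if there is one.

\begin{lemma}[Monotonicity of the Chase]\label{Lem:Mono}
Let $\st{w,Q}$ and $\st{w',Q'}$ be states, and let $h$ be an embedding of $w$ into $w'$ such that $h(Q)$ is a subsequence of $Q'$. If the chase from $\st{w',Q'}$ terminates in $n$ steps, then the chase from $\st{w,Q}$ terminates in at most $n$ steps.
\end{lemma}
\begin{proof}
We use induction on $n$ and assume that $Q$ is not empty. Fix an occurrence of $h(Q)$ in $Q'$. If it does not include the first call of $Q'$, make one step from $\st{w',Q'}$ only. The hypothesis is preserved.

Otherwise the first calls are $t(\bar\imath)$ and $t(h(\bar\imath))$. Make one step from both states, and extend $h$ by $|w|+j\mapsto|w'|+j$ for $1\leqslant j\leqslant c$. This is again an embedding. Filters are quantifier-free, so $\varphi_j(\bar\imath,z)$ holds in $w$ iff $\varphi_j(h(\bar\imath),h(z))$ holds in $w'$. Since $h$ is increasing, it maps the calls added to $Q$ to a subsequence of those added to $Q'$. In both cases the induction assumption applies. \QED
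\end{proof}

We now bound the size of trees whose branches contain no increasing pair. Let $A=K\times(\Sigma^*)^k$, where $K$ is a finite set, $|\Sigma|=p$, and $k\geqslant1$. Order $A$ by equality on $K$ and by $\sqsubseteq$ on each word. The \emph{length} $\|a\|$ of an element is the total length of its words.

\begin{definition}[Controlled Bad Tree]
A finite ordered tree with labels in $A$ is bad if no node has a label less than or equal to the label of a proper descendant. It is $n$-controlled if, for all $i\geqslant1$, the $i$-th node in preorder has at most $ni$ children and a label of length at most $ni$.
\end{definition}

The control depends on the position of a node in preorder. A label may therefore be as long as all the subtrees completed before it, and the bounds for a single bad sequence with primitive recursive control do not apply. The first half of the next proof is the residual decomposition of \cite{CT,SS}.

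\begin{lemma}[Size of Bad Trees]\label{Lem:Trees}
Let $n\geqslant\max(|K|,k,p,3)$. Every $n$-controlled bad tree over $A$ has at most $F_{\omega^{\omega^p}}(n)$ nodes.
\end{lemma}
\begin{proof}
A \emph{box} is a product $\Sigma_1^*\times\cdots\times\Sigma_m^*$, where $m\geqslant0$ and $\varnothing\neq\Sigma_i\subseteq\Sigma$. Its rank is $\omega^e$, where $e$ is the natural sum of the ordinals $\omega^{|\Sigma_i|-1}$. A \emph{space} is a finite disjoint union of boxes, in which elements of different boxes are incomparable. Its rank is the natural sum of their ranks. Its \emph{width} is the maximum of the number of boxes and the numbers of factors in them. Thus $A$ is a space of rank $\omega^{\omega^{p-1}\cdot k}\cdot|K|$ and width at most $n$. A \emph{reflection} is a map $f$ that does not increase lengths and such that $f(a)\leqslant f(b)$ implies $a\leqslant b$.

\smallskip\noindent\emph{Residuals.}
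Let $a$ be an element of a space $S$. We claim that $\{b\in S: a\not\leqslant b\}$ reflects into a space $S'$ of smaller rank, whose width exceeds that of $S$ by at most $\|a\|$.

Keep all boxes except the box $B$ containing $a=(a_1,\ldots,a_m)$. If $b\in B$ and $a\not\leqslant b$, take the least $i$ with $a_i\not\sqsubseteq b_i$, and let $a_i=c_1\ldots c_\ell$. Greedy matching from the left gives a unique factorization
$$b_i=v_1c_1v_2\ldots c_{j-1}v_j,\qquad 1\leqslant j\leqslant\ell,\quad v_s\in(\Sigma_i\setminus\{c_s\})^*.$$
Replace $b_i$ by $(v_1,\ldots,v_j)$, omitting factors over the empty alphabet. This sends $b$ to a box $B_{i,j}$ of smaller rank than $B$, and the resulting map is a reflection. There are $\|a\|$ boxes $B_{i,j}$, each with at most $m+\|a\|$ factors. This proves the claim.

We assign a space $S_v$ to every node $v$ of the tree. It comes with a reflection into $S_v$ of those elements of $A$ that dominate no label of a proper ancestor of $v$. The root gets $A$. Since the tree is bad, the label of $v$ has an image $a$ in $S_v$. All children of $v$ get the space $S'$ given by the claim for $a$, with the composed reflection.

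\smallskip\noindent\emph{Counting.}
For $\alpha=\lambda+m$, where $\lambda$ is zero or a limit and $m<\omega$, put $\alpha^*=\lambda+2m+3$. Then $\beta<\alpha$ implies $\beta^*+2\leqslant\alpha^*$. Let $v$ be the $i$-th node, let $s(v)$ be the size of its subtree, and let $\alpha$ be the rank of $S_v$. We show by induction on $s(v)$ that
\begin{equation}\label{Eq:Count}
i+s(v)\leqslant F_{\alpha^*}(x)\quad\text{for all } x\geqslant\max(n,\ i,\ \text{width of }S_v).
\end{equation}
Let $\beta<\alpha$ be the rank of the space $S'$ above, and put $y=F_2(x)\geqslant2(x+x^2)+3$. The node $v$ has at most $x^2$ children, and $S'$ has width at most $x+x^2$. Hence $N(\beta^*)\leqslant y$.

The position after $v$ is $i+1\leqslant y$. Apply the induction assumption to the children in turn. It shows that the position after the subtree of the $j$-th child is at most $F_{\beta^*}^j(y)$. Therefore $i+s(v)\leqslant F_{\beta^*+1}(y)$.

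Write $\alpha^*=\delta+1$. Both $\beta^*$ and $1$ are below $\delta$, so two applications of Lemma~\ref{Lem:Compare} give
$$F_{\beta^*+1}(y)\leqslant F_\delta(F_2(x))\leqslant F_\delta(F_\delta(x))\leqslant F_{\alpha^*}(x).$$
This proves (\ref{Eq:Count}). At the root we take $x=n$. There $\alpha^*<\omega^{\omega^p}$ and $N(\alpha^*)\leqslant n$, so Lemma~\ref{Lem:Compare} gives the stated bound. \QED
\end{proof}

\begin{theorem}[Termination over Ledger Theories is Decidable]\label{Thm:Upper}
Consider a ledger theory with $p$ kinds and a state, of total size $s\geqslant2$. If the chase terminates, then it has at most $F_{\omega^{\omega^p}}(s^{2s+2})$ steps. The termination problem is in $\FF_{\omega^{\omega^p}}$ for fixed $p$, and in $\FF_{\omega^{\omega^\omega}}$ in general.
\end{theorem}
\begin{proof}
Arrange the calls executed so far in a tree. The parent of a call is the call that put it on the queue. The calls of the initial queue are the children of an extra root. Preorder is then the order of execution.

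Let $k\leqslant s$ be the maximal arity. We label a call $t(\bar\imath)$ executed on $w$ by an element of $K\times(\Sigma^*)^{k+1}$. The component in $K$ records $t$, the order and equalities among $\bar\imath$, and their kinds. The words are the factors into which the positions $\bar\imath$ cut $w$, padded with empty words. The root has an element of $K$ of its own and empty words. If the label of $t(\bar\imath)$ on $w$ is at most that of $t(\bar\imath')$ on $w'$, then some embedding of $w$ into $w'$ maps $\bar\imath$ to $\bar\imath'$.

Suppose that the chase terminates. The subtree of a call $t(\bar\imath)$ executed on $w$ then records the whole chase from $\st{w,t(\bar\imath)}$. A proper descendant has a smaller subtree, so by Lemma~\ref{Lem:Mono} its label does not dominate that of the call. Thus the tree is bad.

The algorithm runs the chase until the tree ceases to be bad, when it reports non-termination, or the queue becomes empty. At the $i$-th node the ledger has length at most $si$, and this node has at most $s^2i$ children. Also, $|K|\leqslant s\cdot k^k\cdot p^k+1$. By Lemma~\ref{Lem:Trees} with $n=s^{2s+2}$, the algorithm stops within $F_{\omega^{\omega^p}}(n)$ chase steps. Its running time is polynomial in this bound. By Lemma~\ref{Lem:Compare}, the bound is at most $F_{\omega^{\omega^\omega}}(n)$. \QED
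\end{proof}

\subsection{The Lower Bound}

To match the upper bound for each $p$, we must represent ordinals without spending any kind on separators. A \emph{code} is a word $u=u_0\,p\,u_1\,p\ldots p\,u_k$ with components $u_i\in\Sigma^*$. It will be stored as $k+1$ intervals, so the extra letter $p$ is never written to the ledger.

For words over $\{0,\ldots,p\}$, define ordinals by $e(\eps)=o(\eps)=0$ and, for $j\geqslant1$,
\begin{align*}
e(0s)&=e(s), & e(js)&=e(s)+\omega^{j-1},\\
o(0s)&=\omega^{e(s)}+o(s), & o(js)&=o(s).
\end{align*}
Each letter $0$ contributes one term to the normal form of $o(u)$, and the exponent of this term accumulates over the letters to its right. A similar cumulative encoding is used in \cite{HSS}. In particular, $o(0\,p^k)=\omega^{\omega^{p-1}\cdot k}$.

For $m\geqslant0$, put $b_1(m)=0^m$ and $b_j(m)=0\,(j-1)^m$ for $j\geqslant2$. The relation $\to_m$ on codes is given by the rules
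$$x\,0\,s\ \to_m\ x\,s,\qquad\qquad x\,0\,y\,j\,y'\,s\ \to_m\ x\,j\,b_j(m)\,s\quad(1\leqslant j\leqslant p),$$
where $y,y'\in\Sigma^*$. The word $y$ has to be allowed, because a filter cannot check that two documents are adjacent. String rewriting has been used to produce long derivations in \cite{Touzet}. The order in the next proof is the recursive path order \cite{Dershowitz} on words.

\begin{lemma}[Descent of Codes]\label{Lem:Codes}
\begin{enumerate}
\item There is a well-order on codes that decreases under every $\to_m$ and under deleting a letter of a component.
\item If $o(u)=\beta+1$, then there is $v$ with $o(v)=\beta$ and $u\to_m v$ for all $m$.
\item If $o(u)=\lambda$ is a limit, then for every $n$ there is $v$ with $o(v)=\lambda(n)$ and $u\to_{n+1}v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We define a well-order $\prec_j$ on $\{0,\ldots,j\}^*$. The order $\prec_0$ compares lengths. The order $\prec_j$ first compares the numbers of letters $j$. If they agree, it cuts both words at these letters and compares the tuples of factors lexicographically from the left by $\prec_{j-1}$. Clearly, $\prec_j$ extends $\prec_{j-1}$, and $\eps$ is its least element.

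By induction on $j$, adding the same letter at the same end of two words preserves $\prec_j$. Indeed, the letter $j$ adds an empty factor to both tuples. A smaller letter changes their first or last factors by a strictly increasing map. It follows that deleting a letter decreases a word. Moreover, $j\,b_j(m)\prec_j0\,j$, since the tuples are $(\eps,b_j(m))$ and $(0,\eps)$. Every rule combines deletions with at most one such replacement. Thus $\prec_p$ proves the first claim.

For the other claims, write $u=x\,0\,t$, where $t$ contains no $0$. Then $o(u)=\gamma+\omega^{e(t)}$, where $\gamma$ depends only on $x$ and $e(t)$. If $t=\eps$, then $o(u)=\gamma+1$, and we take $v=x$.

Otherwise $o(u)$ is a limit. Write $t=j\,y's$, where $y'$ is the longest factor after $j$ with all letters below $j$. Then $s$ is empty or starts with a letter at least $j$. So all terms of $e(s)$ are at least $\omega^{j-1}$, and
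$$e(t)=e(s)+\omega^{j-1}=e(j\,b_j(n+1)\,s).$$
For $v=x\,j\,b_j(n+1)\,s$ we therefore have $o(v)=\gamma+o(b_j(n+1)\,s)$. The last summand is $\omega^{e(s)}\cdot(n+1)$ if $j=1$, and $\omega^{e(s)+\omega^{j-2}\cdot(n+1)}$ if $j\geqslant2$. In both cases $o(v)=o(u)(n)$. \QED
\end{proof}

\begin{theorem}[Effects of Terminating Transactions]\label{Thm:Effects}
For $p,n\geqslant1$, one can construct in time polynomial in $p$ and $n$ a ledger theory with $p$ kinds and a call that terminates on the ledger $0^n$ and leaves at least $F_{\omega^{\omega^p}}(n)$ documents.
\end{theorem}
\begin{proof}
Put $k=n+1$. Let $\bar U=U_0,\ldots,U_k$ be intervals produced by $\mathtt{let}$, which hold the components of a code $u$. Define
\begin{align*}
\Grow(\bar U):={}&\text{create three documents of kind }0;\\
&\mathtt{for}\text{ every document }\mathtt{do}\ \ \mathtt{for}\text{ every interval }V\kw{do}\\
&\quad\mathtt{for}\text{ every rule application }u\to_{|V|}v\kw{do}\\
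&\qquad\mathtt{let}\ \bar U=\text{the components of }v\kw{in}\Grow(\bar U).
\end{align*}
The loop over $V$ is a pair of nested loops over IDs. The loop over rule applications is a sequence of nested loops, one group for each rule and component. Let $U_i=(l,r)$.
\begin{itemize}
\item For the deletion rule, loop over the documents $z$ of kind $0$ in $U_i$. The new component is $(l,z)\,(z,r)$.
\item For $j<p$, loop over $l<z_1<z_2\leqslant z_3<r$ with $\kind(z_1)=0$ and $\kind(z_2)=j$. The new component is $(l,z_1)\,j\,b_j(|V|)\,(z_3,r)$.
\item For $j=p$ and $i<k$, let $U_{i+1}=(l',r')$. Loop over the documents $z_1$ of kind $0$ in $U_i$ and over $l'\leqslant z_3<r'$. The two new components are $(l,z_1)$ and $b_p(|V|)\,(z_3,r')$.
\end{itemize}
All of these are interval terms. By Lemma~\ref{Lem:Codes}(1) and well-founded induction, every such call of $\Grow$ terminates.

We show by induction on $o(u)$ that, for every $x$, a call started on at least $x$ documents leaves at least $F_{o(u)}(x)$ documents. This is clear if $o(u)=0$.

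If $o(u)=\beta+1$, the outer loop has at least $x+1$ iterations. By Lemma~\ref{Lem:Codes}(2), each of them contains a call with a code of $\beta$. The ledger never shrinks, so its final length is at least $F_\beta^{x+1}(x)=F_{\beta+1}(x)$.

If $o(u)=\lambda$ is a limit, one of the intervals visited is $V=(1,x+3)$, of length $x+1$. By Lemma~\ref{Lem:Codes}(3), there is a call with a code of $\lambda(x)$. It leaves at least $F_{\lambda(x)}(x)=F_\lambda(x)$ documents.

The required call sets up the code $0\,p^{n+1}$ by $\mathtt{let}$ and calls $\Grow$. The ordinal of this code is $\omega^{\omega^{p-1}\cdot(n+1)}=(\omega^{\omega^p})(n)$. \QED
\end{proof}

Long runs alone do not give hardness. By Lemma~\ref{Lem:Mono}, divergence cannot be made conditional on an interval being empty, so the zero tests of a counter machine cannot be used directly. We employ Mayr's restarting technique for lossy counter machines \cite{Mayr}. The machine is run again and again on one budget, and each wrong zero test destroys a part of the budget.

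Let $M$ be a two-counter machine with initial state $q_0$ and halting state $q_h$. For each state $q$ we define $\Run_q(B,C_1,C_2,D)$. The lengths of these intervals are the available budget, the two counters, and the spent budget. Arguments are omitted below.

If $q$ increments counter $i$ and goes to $q'$, then
$$\Run_q:=\mathtt{take}\ B\kw{in}\mathtt{let}\ C_i=C_i\,0\kw{in}\Run_{q'}.$$
If $q$ decrements counter $i$ and goes to $q'$ when the counter is positive, and goes to $q''$ when it is zero, then
\begin{align*}
\Run_q:=\mathtt{take}\ B\kw{in}\bigl(&(\mathtt{take}\ C_i\kw{in}\mathtt{let}\ D=D\,00\kw{in}\Run_{q'});\\
&(\mathtt{let}\ C_i=\eps,\ D=D\,0\kw{in}\Run_{q''})\bigr).
\end{align*}
The halting state restarts the machine:
$$\Run_{q_h}:=\mathtt{let}\ B=B\,C_1\,C_2\,D,\ C_1=\eps,\ C_2=\eps,\ D=\eps\kw{in}\Run_{q_0}.$$

\begin{lemma}[Restarting Simulation]\label{Lem:Run}
If $M$ halts within $|B|$ steps and $C_1,C_2,D$ are empty, then $\Run_{q_0}(B,C_1,C_2,D)$ diverges. If $M$ does not halt, then every call of every $\Run_q$ terminates.
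\end{lemma}
\begin{proof}
Consider a chain of directly nested $\Run$-calls. Each link other than a restart shortens $B$ by one. Each link preserves $|B|+|C_1|+|C_2|+|D|$, except for a zero branch taken with a non-empty $C_i$, which decreases this sum.

Suppose that $M$ halts within $|B|$ steps. If the call terminated, all iterations of all its loops would be executed. It would then contain a chain that follows the computation of $M$, restarts with the initial lengths, and repeats this forever. This is a contradiction.

Conversely, a diverging call starts an infinite chain. This chain contains infinitely many restarts, and the sum is eventually constant along it. Between two consecutive restarts after that point, all zero branches are taken correctly. This part of the chain is a halting computation of $M$ from zero counters. \QED
\end{proof}

\begin{theorem}[Exact Complexity of Termination]\label{Thm:Main}
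For every fixed $p\geqslant1$, the termination problem for ledger theories with $p$ kinds is $\FF_{\omega^{\omega^p}}$-complete. For arbitrary ledger theories it is $\FF_{\omega^{\omega^\omega}}$-complete.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{Thm:Upper}. Let $(M,n)$ be an instance of $(H_\alpha)$ with $\alpha=\omega^{\omega^p}$. On the ledger $0^n$, execute the call from Theorem~\ref{Thm:Effects} and create two more documents. Then, for every interval $B$, call $\Run_{q_0}$ with $B$ and three empty intervals. One of the intervals $B$ has length at least $F_\alpha(n)$. By Lemma~\ref{Lem:Run}, the chase terminates iff $M$ does not halt. The class $\FF_\alpha$ is closed under complement, so hardness follows.

For $\alpha=\omega^{\omega^\omega}$, use the same construction with $p=n+1$. It applies because $F_{\omega^{\omega^\omega}}(n)=F_{\omega^{\omega^{n+1}}}(n)$. \QED
\end{proof}

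\subsection{Limits of Decidability}

Small changes to the question or to the language make the problem undecidable.

\begin{theorem}[Undecidable Variants]\label{Thm:Limits}
\begin{enumerate}
\item For ledger theories with one kind, it is $\Pi^0_1$-complete whether the chase terminates from every state.
\item For ledger theories with one kind, it is undecidable whether the (possibly infinite) chase from a given state executes a given transaction.
\item Termination from a given state becomes undecidable if filters may use the successor of an ID, or may refer to the last ID of the ledger, or if a transaction may change the kind of an existing document (with $p\geqslant2$).
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Membership follows from Theorem~\ref{Thm:Upper}. By Lemma~\ref{Lem:Run}, the theory that defines the transactions $\Run_q$ terminates from every state iff $M$ does not halt.

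(2) For increments and tests as above, define $\Sim_q(C_1,C_2)$ by
$$\Sim_q:=\mathtt{let}\ C_i=C_i\,0\kw{in}\Sim_{q'},\qquad \Sim_q:=(\mathtt{take}\ C_i\kw{in}\Sim_{q'});\ \Sim_{q''},$$
respectively, and put $\Sim_{q_h}:=\Sim_{q_h}$. No $\Sim$-call terminates, since a terminating one would contain a shorter terminating one. Hence $\Sim_{q''}$ is reached in a test exactly when $C_i$ is empty. Started with empty intervals, the chase follows the computation of $M$. It executes $\Sim_{q_h}$ iff $M$ halts.

(3) Each extension gives an emptiness test for an interval $C=(l,r)$ produced by $\mathtt{let}$. With the successor, test $r=l+1$. With the last ID, create a document $y$, write $0^{|C|}$, and test whether $y$ is last. With changes of kind, create $y$ of kind $0$, set its kind to $1$ in a loop over $C$, and test $\kind(y)=0$.

Guard the call $\Sim_{q''}$ in (2) by this test for $C_i$, and put $\Sim_{q_h}:=\mathtt{skip}$. Every chain of nested $\Sim$-calls now follows the computation of $M$, and it can be extended unless it has reached $q_h$. So the chase terminates iff $M$ halts. \QED
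\end{proof}

\subsection{Pushdown Lossy Channel Systems}

Lemmas~\ref{Lem:Trees} and~\ref{Lem:Codes} do not mention documents, and they also apply to a more conventional model. A \emph{pushdown lossy channel system} has a finite control, one reliable stack over an arbitrary finite alphabet, and finitely many FIFO channels over $\Sigma$. A transition pushes or pops a symbol, sends or receives a letter, or tests that a channel is empty. Any letters may be lost from the channels between transitions. The system \emph{terminates} if it has no infinite run from the initial control state with empty stack and channels. Control state reachability is undecidable for these systems, since it is so for a stack with one resettable counter \cite{SZ}.

\begin{theorem}[Termination with a Stack and Lossy Channels]\label{Thm:PLCS}
Termination of pushdown lossy channel systems with emptiness tests is $\FF_{\omega^{\omega^p}}$-complete for every fixed $|\Sigma|=p\geqslant1$, and $\FF_{\omega^{\omega^\omega}}$-complete in general. The number of channels is part of the input.
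\end{theorem}
\begin{proof}
\emph{Upper bound.} Label each position of a finite run by its control state and channel contents. Call $i$ an ancestor of $j>i$ if the stack height from $i$ to $j$ never falls below its value at $i$. This makes the run a tree whose preorder is the order of time. A position has at most two children: the next position and, if it performs a push, the position after the matching pop. The $i$-th label has length at most $i$.

If the label of an ancestor is dominated by that of a descendant, then the segment between them can be repeated forever, by losing the surplus letters. This is the criterion of \cite{LPS}. We explore every run up to the first such pair. By Lemma~\ref{Lem:Trees}, the depth of this search is at most $F_{\omega^{\omega^p}}(n)$, with $n$ linear in the size of the system. The time is elementary in this bound.

\smallskip\noindent\emph{Lower bound.} We use $k+1$ channels for a code, a channel $Z$ whose length replaces the length of the ledger, and auxiliary channels. To \emph{drain} a channel means to receive its letters in a loop that does not send to it, and then to test it for emptiness. A drain makes finitely many iterations and processes a subword of the content. Without losses it processes the whole content. Draining into an auxiliary channel and back lets us read a channel and keep its content.

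In this way we can save the code on the stack. We restore it by draining the code channels and popping the saved letters into them, with a second pass through the stack to undo the reversal. We can also perform one step $\to_m$ for any $m\leqslant|Z|$: the finite control guesses the factorization during a drain, and the $m$ repeated letters are emitted while reading $Z$. With losses, a restored code consists of subwords of the saved components. By Lemma~\ref{Lem:Codes}(1), a completed rewriting step still decreases the code.

The procedure $\Grow$ sends a letter to $Z$. It then pushes a separator and one token for each letter of $Z$. For each token popped, it either does nothing, or saves the code, rewrites it, calls $\Grow$, and restores it. It returns on popping the separator. By Lemma~\ref{Lem:Codes}(1), every run of $\Grow$ is finite. The induction from Theorem~\ref{Thm:Effects} shows that some run started with the code $u$ and $|Z|\geqslant x$ returns with $|Z|\geqslant F_{o(u)}(x)$.

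Given $(M,n)$, set up $Z=0^n$ and the code $0\,p^{n+1}$, and call $\Grow$. Then run the restarting simulation with $Z$ as the budget $B$. Here $\mathtt{take}$ receives a letter, the two branches of a test are a nondeterministic choice, and the zero branch tests $C_i$ for emptiness. A restart drains $C_1,C_2,D$ into $B$. The total length never grows, so an infinite run eventually has no losses. As in Lemma~\ref{Lem:Run}, there is an infinite run iff $M$ halts. For an unbounded alphabet, take $p=n+1$. \QED
\end{proof}

\section{Conclusions}

Acyclicity is not needed to decide termination of document transactions. It suffices that documents are immutable, have finitely many kinds, and are compared only by age. The number $p$ of kinds then determines the complexity exactly. The ordinal $\omega^{\omega^p}$ is the supremum of the ranks of the orders on tuples of words over $p$ letters. Recursion makes this ordinal itself the index of the fast-growing function, because each call works on a ledger already enlarged by the calls before it.

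Three restrictions remain open. We have not determined the exact complexity when the arity of transactions is bounded. Our lower bound uses the IDs of newly created documents to delimit intervals, and we do not know the complexity without them. For $p\geqslant2$, it also uses filters that select documents of several kinds at once. If each filter selects a single kind, our results only place the problem between $\FF_{\omega^\omega}$ and $\FF_{\omega^{\omega^p}}$.

\end{document}
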